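# EASY DEPENDENCY RULES FOR LINE GRAPHS OF DIGRAPHS AND HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching, directed max-cut and simple plant location all ask for a heaviest set of pairwise independent arcs. They differ only in the rule that makes two arcs dependent. We study rules given by a list of clauses, each a conjunction of equalities between the ends of two labelled arcs or hyperarcs. We classify all such rules for digraphs and, in every arity, those that are *linear* and those that have no *key*. Each of these rules gives a problem that is polynomially solvable or APX-hard, and one can decide which. The easy problems reduce to weighted matching and to linear programs of linear size. A dichotomy follows for the resilience of unions of conjunctive queries with at most two atoms each.

## 1. Introduction

We use standard graph terminology. The *length* of a path is its number of edges. A *subdivided claw* is a tree with exactly three leaves. All weights are nonnegative rationals.

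De Simone and Mannino [11] showed that the simple plant location problem amounts to finding a heaviest set of pairwise independent arcs in a digraph. In their model, arcs $a$ and $b$ are dependent when $h(a)=h(b)$ or $h(a)=t(b)$, where $h$ and $t$ denote head and tail. They noted that other definitions of dependency give matching, which is easy [12], and the NP-hard problems of Chvátal and Ebenegger [9] and of Balas [4]. They asked whether the problem remains polynomial when the definition is changed, and answered by these examples. They then characterized the perfect line graphs arising from their own rule; for later work on that rule, see [2] and [3].

We take up the general question: which rules are easy, and why? We allow finitely many *labels* on the arcs, and an arc may have more than two ends. A *clause* names two labels and lists some equalities between the ends of an arc with the first label and the ends of an arc with the second. Two distinct arcs are dependent if they satisfy some clause.

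A clause is a *key* if its two labels are the same and it compares only corresponding ends, as in $h(a)=h(b)$. In location terms, a key is a single-sourcing constraint, and any other clause is a choice between two modes, such as open and closed. A rule is *linear* if each clause either has at most one equality or pairs off all the ends of the two arcs. Every rule for digraphs is linear.

Our main result (Theorem 5) concerns the rules that are linear or have no key. *For each of them the problem is polynomially solvable or APX-hard, and an algorithm decides which case holds.* Hardness comes from two finite configurations, a *claw* and an *odd wire*, occurring together. Where there is no claw we use matching, and where there is no odd wire we use a linear program. The line graphs of an easy rule need not be perfect. We do not classify the nonlinear rules that have a key, nor rules whose clauses contain inequalities.

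The closest earlier results come from constraint satisfaction and from databases. A rule with no key and with one equality per clause is a finite-valued constraint problem, and is covered by the dichotomy of Thapper and Živný [21]. That translation does not cover keys, whose variables range over arcs, or longer clauses, whose variables are indexed by overlapping tuples. An alternative between branching and matching-like behaviour appears in Feder's work on Boolean constraints [13]. Livshits, Kimelfeld and Roy [17] proved a dichotomy for conflicts given by functional dependencies. These allow composite keys, but neither labels nor comparisons of different positions, so neither result contains the other.

Rules without keys correspond to *resilience* problems for queries with two atoms. Dichotomies for resilience are known for some binary queries with self-joins [14], for incidence-acyclic queries [6], and for queries on one binary relation [5]. Corollary 1 bounds the number of atoms, but not the arities, the self-joins or the number of shared variables.

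Section 2 sets up the rules, and Section 3 proves hardness. Sections 4 and 5 give the algorithms, and Section 6 puts the parts together.

## 2. Dependency rules

Fix an infinite supply of *nodes*. A *rule* $\rho$ has finitely many labels, each with an arity $r\ge 0$, and finitely many clauses. Its *rank* is the largest arity. An *arc* is an expression $a=\lambda(a_1,\dots,a_r)$, where $\lambda$ is a label of arity $r$ and the $a_i$ are distinct nodes. We write $V(a)=\{a_1,\dots,a_r\}$. Loops of a digraph are treated as arcs of arity one.

A *clause* is a triple $(\lambda,\lambda',\pi)$, where $\pi$ is a bijection from some positions of $\lambda$ onto some positions of $\lambda'$. It is a *key* if $\lambda=\lambda'$ and $\pi$ is an identity map. A key on all positions relates no distinct arcs, and is always discarded.

A *junction* $\nu$ consists of a clause $(\lambda,\lambda',\pi)$ and distinct nodes $s_i$, one for each $i$ in the domain of $\pi$. These nodes form the set $V(\nu)$. The junction has two *sides*:

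- the arcs $a$ with label $\lambda$ and $a_i=s_i$ for all $i$;
- the arcs $b$ with label $\lambda'$ and $b_{\pi(i)}=s_i$ for all $i$.

The sides of a key junction coincide. The sides of any other junction are disjoint, because the nodes of an arc are distinct. An arc on either side is *at* $\nu$. Two distinct arcs are *dependent through* $\nu$ if one is on the first side and the other on the second. They are *dependent* if this holds for some $\nu$.

The *line graph* $L(A)$ of a set $A$ of arcs has vertex set $A$, and its edges are the dependent pairs. We apply words such as "connected" and "independent" to $A$ through $L(A)$. An *instance* is a finite set $A$ of arcs with weights $w_a$. Problem $Q(\rho)$ is to find an independent subset of maximum weight, and this weight is denoted by $\alpha(A)$. In all running times $\rho$ is fixed.

A junction $\nu$ is *inside* a node set $S$ if $V(\nu)\subseteq S$. A *copy over* $S$ of a set of arcs is obtained by keeping the nodes of $S$ and replacing all other nodes, injectively, by new ones. We shall often use the following fact: the sides of junctions inside $S$ that contain an arc are determined by its label and by the positions in which the nodes of $S$ occur.

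We need two ways of simplifying a rule. A *subrule* keeps some labels and all clauses among them.

The second way lowers the rank. Let $\rho$ have rank $k\ge1$, and fix a set $C$ of $2k+4$ nodes. In each arc meeting $C$, move the nodes of $C$, with their positions, into the label. A clause $(\lambda,\lambda',\pi)$ survives between two new labels if, for each $i$ in its domain, positions $i$ and $\pi(i)$ either hold the same node of $C$ or both hold none. It is then restricted to the positions of the second kind. This defines the *reduced rule* $\rho^-$, of rank $k-1$. After renaming nodes, any instance whose arcs can all be met by $2k+4$ nodes is an instance of $\rho^-$ with the same line graph.

The *descendants* of $\rho$ are $\rho$ and the rules obtained from it by repeating these two operations. There are finitely many, and their line graphs are line graphs for $\rho$. Descendants of a linear rule are linear. Descendants of a rule without keys have no keys: if a surviving clause is a key, then $\pi$ also fixes the positions in its domain that hold nodes of $C$.

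A rule is *local* if no clause has an empty domain. In a local rule, dependent arcs share a node. A local rule of positive rank is *free* if the set of all its arcs is connected.

**Lemma 1.** *Let $A$ be a finite connected set of arcs. Let $S$ be a finite set of nodes, none of which lies in all arcs of $A$. Then there is a finite connected set $A^*\supseteq A$ containing the image of $A$ under a replacement of all nodes of $S$ by new nodes. Each arc of $A^*$ comes from an arc of $A$ by replacing some nodes of $S$ by new ones.*

**Proof.** Write $S=\{u_1,\dots,u_s\}$ and $A_0=A$. Obtain $A_i$ from $A_{i-1}$ by replacing $u_i$ by a new node. Some arc of $A_{i-1}$ avoids $u_i$, and so it also belongs to $A_i$. Hence $A^*=A_0\cup\dots\cup A_s$ is connected. ■

**Lemma 2.** *Let $A$ be a connected instance of a local rule, with at least two arcs and with no node common to all arcs. Then the subrule on the labels of $A$ is free.*

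**Proof.** Apply Lemma 1 with $S$ the set of all nodes of $A$. For each label of $A$, some two node-disjoint arcs with that label are joined by a path. By symmetry, any two such arcs are. Any two arcs with the same label are node-disjoint from a third, so all arcs with that label lie in one component. Finally, $A$ connects the labels. ■

## 3. Wires and claws

Throughout this section $\rho$ is free. We first build a standard piece of path along which configurations can be glued.

Suppose an induced path $T$ of length $m\ge1$ has been fixed. A *tail* of a finite set $B$ of arcs is an image $t_0,\dots,t_m$ of $T$ in $B$, under a renaming of nodes, such that:

(i) none of $t_1,\dots,t_m$ is dependent on an arc of $B$ outside the tail;

(ii) $t_m$ shares no node with an arc of $B$ other than $t_1,\dots,t_m$.

The arc $t_m$ is the *tip*. A tail remains a tail if we delete other arcs, or add arcs that avoid its nodes. Every path from outside a tail to its tip contains the whole tail.

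**Lemma 3.** *One can choose $T$ so that every arc $a$ lies in a finite connected set $R(a)$ having a tail that avoids $V(a)$.*

**Proof.** Take a path $P$, of length $\ell$, between two node-disjoint arcs with the same label. Put $m=2\ell+1$. Take pairwise node-disjoint arcs $c_0,\dots,c_{2m+1}$ with that label. Join $c_{i-1}$ to $c_i$ by an image $P_i$ of $P$ whose other nodes are new.

Arcs of $P_i$ and $P_j$ can share a node only if $|i-j|\le1$. Hence, in the union of the $P_i$, a shortest path from $c_0$ to $c_{2m+1}$ has length at least $2m$, and arcs sharing a node are at distance at most $2\ell$. Let $s_0,\dots,s_{2m}$ be the beginning of this path. Then $s_i$ and $s_j$ are node-disjoint whenever $|i-j|\ge m$. Set $T=(s_m,\dots,s_{2m})$.

Given $a$, rename nodes so that $s_0$ avoids $V(a)$, and join $a$ to $s_0$ by a path. Adding a copy of $s_0,\dots,s_{2m}$ over $V(s_0)$ gives $R(a)$. ■

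We fix such a $T$ for each free rule. Since there are finitely many labels, the sets $R(a)$ can be taken of bounded size. Whenever we *attach* $R(a)$, its nodes outside $V(a)$ are new.

A *wire* is a set of arcs with two disjoint tails whose line graph is a path. It is *odd* or *even* according to the length of that path. A *claw* is a set of arcs with three disjoint tails whose line graph is a subdivided claw.

**Lemma 4.** *A free rule without keys has a claw.*

**Proof.** Take any arc $a$ and put $S=V(a)$. In $R(a)$, take a shortest path $r_1,\dots,r_n$ to the tip from the set of arcs that are at a junction inside $S$. Only $r_1$ is at such a junction; let $\nu$ be one. Consecutive arcs of the path are dependent through junctions not inside $S$, so every $r_i$ has a node outside $S$.

Take three copies of the path over $S$. They are disjoint. A dependency between two copies would go through a junction inside $S$, and so would join two copies of $r_1$. This is impossible without keys. Now add an arc on the other side of $\nu$ whose nodes outside $V(\nu)$ are new. It is dependent on exactly the three copies of $r_1$, and we have a claw. ■

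**Theorem 1.** *If a free rule $\rho$ has a claw and an odd wire, then $Q(\rho)$ is APX-hard, even with unit weights.*

**Proof.** Two legs of the claw have lengths of equal parity, so there is also an even wire.

Let $H$ be a cubic graph. Take node-disjoint images of the claw, one for each vertex of $H$, and of a wire, one for each edge. For each incidence of a vertex and an edge, identify a tip of the claw with a tip of the wire, position by position, using each tip once. By (ii), arcs of different pieces share a node only if they are among the arcs $t_1,\dots,t_m$ and $t'_1,\dots,t'_m$ of two glued tails.

In the union of two glued tails, keep only a shortest path from $t_0$ to $t'_0$. Its length is the same at every gluing. By (i), the line graph $G$ of the remaining arcs is a subdivision of $H$. Choose the odd or the even wire for each edge $e$ so that $e$ becomes a path of odd length $2d_e+1$. The numbers $d_e$ are bounded.

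Subdividing an edge twice raises the stability number by exactly one [19]. Moreover, a stable set of size $s$ in $G$ yields one of size at least $s-\sum_e d_e$ in $H$. Since $\sum_e d_e=O(|V(H)|)$ and $H$ has a stable set of size at least $|V(H)|/4$, this is an L-reduction. The stable set problem on cubic graphs is APX-hard [1]. ■

## 4. When a rule has no claw

Here we reduce the problem to matching and to instances of lower rank. The use of the three-in-a-tree theorem for this purpose comes from work on graphs without long claws [7, 15, 18]. In our setting a tail can be attached to every arc at once.

An *extended strip decomposition* of a graph $G$ consists of a simple graph $H$ and a partition of $V(G)$ into possibly empty sets $\eta(x)$, $\eta(xy)$, $\eta(xyz)$, indexed by the vertices, edges and triangles of $H$. Each $\eta(xy)$ has two specified nonempty subsets $\eta(xy,x)$ and $\eta(xy,y)$. Two conditions are required:

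- for distinct edges $xy$ and $xz$, every vertex of $\eta(xy,x)$ is adjacent to every vertex of $\eta(xz,x)$;
- every other edge between different parts joins $\eta(x)$ to some $\eta(xy,x)$, or joins $\eta(xyz)$ to $\eta(xy,x)\cap\eta(xy,y)$ for an edge $xy$ of that triangle.

The *particles* are the sets $\eta(x)$, $\eta(xyz)$, $\eta(xy)\setminus(\eta(xy,x)\cup\eta(xy,y))$, $\eta(x)\cup(\eta(xy)\setminus\eta(xy,y))$, and
$$W_{xy}=\eta(x)\cup\eta(y)\cup\eta(xy)\cup\bigcup_z\eta(xyz).$$
We use two published results.

(a) Given $G$ and $Z\subseteq V(G)$ with $|Z|\ge2$, one can find in polynomial time either an induced tree containing three vertices of $Z$, or an extended strip decomposition with the following property. There are distinct vertices $x_z$ of degree one in $H$, for $z\in Z$, such that $\eta(e_z,x_z)=\{z\}$ for the edge $e_z$ at $x_z$. (This is from [8]; see [18] for this form.)

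(b) Given an extended strip decomposition and a maximum weight stable set of every particle, one can find a maximum weight stable set of $G$ in polynomial time by weighted matching [7].

**Theorem 2.** *Let $\rho$ be a free rule of rank at most $k$ with no claw. Then $Q(\rho)$ reduces in polynomial time to weighted matching and to subinstances whose arcs can all be met by $2k+4$ nodes.*

**Proof.** We may assume that the instance $A$ is connected and has at least two arcs. Attach $R(a)$ to every $a\in A$, giving weight zero to the arcs outside $A$. Let $G$ be the resulting line graph and $Z$ the set of tips. An induced tree with three tips would contain a claw, so (a) returns a decomposition.

Since $G$ is connected and $Z$ lies in the sets $\eta(xy)$, the set $\eta(x)$ is empty for every isolated vertex $x$ of $H$. Hence each nonempty particle lies in some $W=W_{xy}$. By (b), it suffices to find $2k+4$ nodes meeting all arcs of $A\cap W$.

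Choose $p\in\eta(xy,x)$ and $q\in\eta(xy,y)$. A vertex outside $W$ with a neighbour in $W$ belongs to some $\eta(xz,x)$ with $z\ne y$, or to some $\eta(yz,y)$ with $z\ne x$. It is therefore adjacent to $p$ or to $q$.

Call $a\in A$ *exceptional* if the tip of $R(a)$ lies in $W$, or if a new node of $R(a)$ occurs in $p$ or $q$. The set $W$ contains at most two tips, and each arc contains new nodes of at most one $R(a)$. So at most four arcs are exceptional.

Let $a\in A\cap W$ not be exceptional. The connected set $R(a)$ leaves $W$, so one of its arcs is dependent on $p$ or $q$ and shares a node with it. That node is not new, and hence lies in $V(a)$. Thus $V(p)\cup V(q)$, together with one node of each exceptional arc, meets all arcs of $A\cap W$. ■

## 5. When a rule has no odd wire

We now show that suitable linear programs are exact. We combine two independent samples of an optimal fractional solution so that one event becomes more likely. Improving fractional solutions by operations on samples is a method of valued constraint satisfaction [16, 21], and covers are used for a related purpose in [20]. Here the operation is supplied by the parity of wires.

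**Lemma 5.** *Let a free rule have no odd wire. If a connected set of arcs has a bipartite line graph and two disjoint tails, then the two tips have the same colour.*

**Proof.** A shortest path between the tips is a wire. ■

A junction is *contested* in $A$ if two arcs of $A$ are dependent through it. The next lemma provides the event that we shall use.

**Lemma 6.** *Let $A$ be a connected instance of a free rule with no odd wire. Let $S$ be inclusionwise minimal among the node sets of contested junctions. Suppose that every node of $S$ is avoided by some contested junction. Then there are an arc $p\in A$ and an induced path $r_1,\dots,r_n$, with a tail that avoids $S$ and has tip $r_n$, such that:*

*(1) $p$ is at a contested junction with node set $S$, and $r_1$ is a copy of $p$ over $S$;*

*(2) no $r_i$ is at a key junction inside $S$, and no $r_i$ with $i\ge2$ is at a contested junction inside $S$;*

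*(3) every side of a junction inside $S$ that contains some $r_i$ also contains an arc of $A$;*

*(4) every $r_i$ has a node outside $S$.*

**Proof.** Start with a copy $A'$ of $A$ over $S$. For each $u\in S$, take two arcs of $A'$ that are dependent through a junction $\nu$ avoiding $u$, and add a copy of one of them over $V(\nu)$. The resulting set is connected, and no node of $S$ lies in all its arcs. Enlarge it by Lemma 1, so that it contains an arc $g$ avoiding $S$, and attach $R(g)$. Call the result $B$.

Every arc of $B$ that meets $S$ comes from an arc of $A$ by replacing some nodes by new ones. So all arcs of $B$ have property (3).

Call an arc of $B$ *special* if it is at a junction inside $S$ that is a key junction or is contested in $A$. Special arcs exist, and none is in the tail. Let $r_1,\dots,r_n$ be a shortest path from the special arcs to the tip. Then only $r_1$ is special.

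By (3), two arcs of $B$ that are dependent through a junction inside $S$ are both special. Hence consecutive arcs of the path are dependent through junctions not inside $S$. This gives (4).

Suppose that $r_1$ is at a key junction inside $S$. Let $r'_1,\dots,r'_n$ be a copy of the path over $S$. The two paths are disjoint by (4). By the argument just given, the only dependency between them joins $r_1$ to $r'_1$. They form a wire of length $2n-1$, a contradiction. This proves (2).

So $r_1$ is at a contested junction inside $S$. Its node set is $S$, by minimality. Thus $r_1$ contains all of $S$, and it is a copy over $S$ of an arc $p\in A$. This proves (1). ■

We call this path a *probe* for $p$.

First let $\rho$ be linear and free. A *block* of an instance $A$ is the set of all its arcs with a given node set. Blocks have bounded size. Let $A_v$ be the set of arcs of $A$ containing node $v$. A subset of $A_v$ is *$v$-independent* if no two of its arcs are dependent through a junction containing $v$. Consider the program

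**(P1)** Choose, for each node $v$, a probability distribution $\mu_v$ on the $v$-independent sets $I$. For every block $E$, the distribution of $I\cap E$ must be the same for all nodes $v$ of $E$. Maximize $\sum_a w_ax_a$, where $x_a$ is the probability that $a\in I$, computed at any node of $a$.

This program has an equivalent form of size $O(|A|)$. Call the label of an arc of $A_v$, together with the position of $v$, its *port*. For arcs in different blocks, dependency through a junction containing $v$ is determined by their ports. Scan the blocks of $A_v$ in some order, choosing a subset of each and remembering the set of ports used so far. The $v$-independent sets become the source-sink paths of a layered acyclic digraph of bounded width. Their distributions give exactly the unit flows, and the objective and constraints of (P1) are linear in these flows.

**Theorem 3.** *Let $\rho$ be a free linear rule with no odd wire. Then the value of (P1) is $\alpha(A)$ for every instance $A$.*

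**Proof.** Every independent set gives a solution, so the value is at least $\alpha(A)$. We prove the converse by induction on $|A|$. Solutions restrict to subinstances, so we may assume that $A$ is connected and has at least two arcs. For the same reason, we are done if some optimal solution has $x_a=0$ for some arc $a$.

If a node $u$ lies in all contested junctions, then $A_u=A$ and $\mu_u$ is a distribution on independent sets, and we are done. So suppose that there is no such node. Then some contested junction has a single node $u$, since otherwise $A$ would be one block whose nodes lie in every contested junction. Lemma 6 with $S=\{u\}$ gives an arc $p$ and a probe.

Call an arc of $A_u$ an *opponent* if it and $p$ are on different sides of a junction with node set $\{u\}$. By (1) and (2), opponents exist. Call a subset of $A_u$ *clear* if it has no opponent. Choose a rational optimal solution maximizing the probability $q$ that a sample of $\mu_u$ is clear. If $q=0$, then $x_p=0$. If $q=1$, then $x_a=0$ for each opponent $a$. So it suffices to find an optimal solution in which this probability is at least $2q-q^2$.

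Let $N$ be a common denominator. Represent each $\mu_v$ by a list $I_{v,1},\dots,I_{v,N}$. Represent the distribution on each block $E$ by a list $J_{E,1},\dots,J_{E,N}$. For each node $v$ of $E$, choose a permutation $\beta_{E,v}$ such that
$$I_{v,\beta_{E,v}(i)}\cap E=J_{E,i}\qquad(1\le i\le N).$$

We build an instance $\tilde A$ on the nodes $(v,i,j)$, where $1\le i,j\le N$. For each block $E$ and each pair $(i,j)$, lift $E$, with its weights, by
$$v\mapsto\bigl(v,\beta_{E,v}(i),\beta_{E,v}(j)\bigr).$$
Put this lift of $J_{E,i}$ into a set $X$, and this lift of $J_{E,j}$ into a set $Y$. The arcs containing $(v,i,j)$ project bijectively onto $A_v$, and the traces of $X$ and $Y$ there are $I_{v,i}$ and $I_{v,j}$. Hence $X$ and $Y$ are independent.

Conversely, since $\rho$ is linear, the trace at $(v,i,j)$ of any independent set of $\tilde A$ is $v$-independent. Taking the trace at a uniformly random $(i,j)$ gives a solution of (P1). Its value is the weight of the set divided by $N^2$.

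At every node $(u,i,j)$ where exactly one of the two traces is clear, attach an image of the probe. It has $(u,i,j)$ in place of $u$, and its other nodes are new. Add $r_1,r_3,\dots$ to the set whose trace is clear, and $r_2,r_4,\dots$ to the other set. By (2) and (3), the enlarged sets $X^+$ and $Y^+$ are independent.

Each component of their symmetric difference is bipartite. By Lemma 5, the images of $r_1$ in a component are all in $X^+$ or all in $Y^+$. Exchange $X^+$ and $Y^+$ on every component having an image of $r_1$ in $Y^+$. The first set now contains every image of $r_1$. Delete the probes, and call the resulting independent sets $X'$ and $Y'$.

Their total weight is that of $X$ and $Y$, so both give optimal solutions of (P1). The trace of $X'$ at $(u,i,j)$ is clear whenever the trace of $X$ or of $Y$ is clear. This happens for a fraction $2q-q^2$ of the pairs $(i,j)$. ■

Now let $\rho$ be local and without keys. A *state* on a finite node set $U$ chooses one side of each junction inside $U$. It *admits* an arc $a$ if it chooses the side containing $a$ at every junction of $a$ inside $U$. Consider the program

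**(P2)** Choose a probability distribution $\mu_U$ on the states on $U$, for every set $U$ contained in the node set of an arc of $A$. For $U'\subseteq U$, the restriction of $\mu_U$ to $U'$ must be $\mu_{U'}$. Maximize $\sum_a w_ax_a$, where $x_a$ is the probability that a sample of $\mu_{V(a)}$ admits $a$.

This is a linear program of size $O(|A|)$.

**Theorem 4.** *Let $\rho$ be a local rule without keys, and suppose that no free descendant of $\rho$ has an odd wire. Then the value of (P2) is $\alpha(A)$ for every instance $A$.*

**Proof.** An independent set uses at most one side of each junction, so the value is at least $\alpha(A)$. We prove the converse by induction on $\sum_{a\in A}(|V(a)|+1)$, for all these rules at once. As before, we may assume that $A$ is connected and has at least two arcs, and we are done if some optimal solution has $x_a=0$ for some $a$. We may also assume that every label occurs in $A$, since dropping the other labels and their junctions does not lower the value.

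Suppose first that a node $u$ lies in all arcs. Fix an optimal solution and a state $\zeta$ on $\{u\}$ of positive probability. Let $A_\zeta$ be the set of arcs admitted by $\zeta$. Moving $u$ into the labels makes $A_\zeta$ an instance of $\rho^-$. The subrule on its labels is local, because no junction with node set $\{u\}$ has arcs of $A_\zeta$ on both sides.

Each junction of this subrule inside a set $U$ comes from a junction of $\rho$ inside $U\cup\{u\}$. So the distributions $\mu_{U\cup\{u\}}$, conditioned on $\zeta$, give a solution of (P2) for the reduced instance, and admitted arcs remain admitted. By induction, the conditional value is at most $\alpha(A_\zeta)\le\alpha(A)$. Averaging over $\zeta$ finishes this case.

Now suppose that no node lies in all arcs. By Lemma 2 the rule is free, and so it has no odd wire. Every node is avoided by an arc, and hence by a contested junction. Lemma 6 gives a set $S$, an arc $p$ and a probe.

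Choose an optimal solution maximizing the probability $q$ that a sample of $\mu_S$ admits $p$. If $q=0$, then $x_p=0$. If $q=1$, then $x_a=0$ for an arc $a$ on the other side of the junction in (1). Again it suffices to find an optimal solution in which this probability is at least $2q-q^2$.

Let $\sigma$ be a state on $V(\nu)$. A side of $\nu$ is *open under* $\sigma$ if it contains an arc of $A$ admitted by $\sigma$. Only the side chosen by $\sigma$ can be open. A triple $(\nu,\sigma,\tau)$ is *active* if one side of $\nu$ is open under $\sigma$ and the other is open under $\tau$. For states on a larger set, the same notation refers to their restrictions to $V(\nu)$.

Let $a\in A$, and let $\sigma,\tau$ be states on $V(a)$ of which at least one admits $a$. We *link* any two active triples $(\nu,\sigma,\tau)$ and $(\nu',\sigma,\tau)$ for which $a$ is at both $\nu$ and $\nu'$.

Next let $\sigma,\tau$ be states on $S$, and let $p$ be at a junction $\nu$ inside $S$. An active triple $(\nu,\sigma,\tau)$ is of the *first kind* if $\sigma$ admits $p$, and of the *second kind* if $\tau$ admits $p$.

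*Claim. No chain of links, even of length zero, joins a triple of the first kind to one of the second kind.*

Assume that such a chain has junctions $\nu_0,\dots,\nu_h$ and linking arcs $a_1,\dots,a_h$. Consider the sequence of *bags*
$$S,\ V(\nu_0),\ V(a_1),\ V(\nu_1),\ \dots,\ V(a_h),\ V(\nu_h),\ S.$$
Each bag carries an ordered pair of states. Of two consecutive bags one contains the other, and their pairs agree on the smaller bag.

Take disjoint copies of the bags, and identify corresponding nodes of consecutive bags. Each resulting node lies in an interval of bags and projects to an original node. Place the following arcs, using new nodes outside the bags:

- on the bag $V(a_i)$, a copy of $a_i$;
- on the bag $V(\nu_i)$, separate copies over that bag of two arcs of $A$, one from each side of $\nu_i$;
- on each end bag, a copy of the probe over that bag.

These arcs form a connected set, because both sides of each $\nu_i$ are occupied.

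Apart from $r_2,\dots,r_n$ in the probes, each placed arc is at the junction of an active triple in its bag. It is admitted by exactly one of the two states of the bag. Colour it 1 or 2 accordingly, and continue the colouring alternately along each probe. If the same arc is placed twice, all its nodes lie in both bags and in all bags between them. The states then agree on its junctions, so it receives the same colour. By (4), no arc of a probe is placed twice.

We check that the colouring is proper. Let two placed arcs, not in the same probe, be dependent through a junction. The nodes of this junction lie in the bags of both arcs and in all bags between them. Hence these bags carry the same pair of choices at its projection $\nu$. By construction and by (3), both sides of $\nu$ contain arcs of $A$. So $\nu$ is contested, and by (2) neither arc is an $r_i$ with $i\ge2$. A state chooses only one side of $\nu$, so the two colours differ.

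The two images of $r_1$ have different colours, and hence so do the two tips. This contradicts Lemma 5 and proves the claim.

Call an active triple *turned* if a chain joins it to a triple of the second kind. Given states $\sigma,\tau$ on $U$, define states $\sigma',\tau'$ at each junction $\nu$ inside $U$ as follows.

- If $(\nu,\sigma,\tau)$ is active and turned, then $\sigma'$ follows $\tau$ and $\tau'$ follows $\sigma$.
- If it is active and not turned, then $\sigma'$ follows $\sigma$ and $\tau'$ follows $\tau$.
- If it is not active, at most one side is open under $\sigma$ or $\tau$. Both new states choose that side, or the first side if neither is open.

This construction commutes with restriction. Applying it to two independent samples of each $\mu_U$ therefore gives two solutions of (P2), with arc probabilities $x'$ and $x''$.

Suppose that $\sigma$ or $\tau$, on $V(a)$, admits $a$. At a junction of $a$ whose triple is not active, both new states choose the side of $a$. The active triples at $a$ are linked, so all or none of them are turned. Hence $\sigma'$ or $\tau'$ admits $a$. If both $\sigma$ and $\tau$ admit $a$, no triple at $a$ is active, and both new states admit it. Thus $x'+x''\ge2x$, and both new solutions are optimal.

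Finally, consider states on $S$. If $\sigma$ admits $p$, the active triples at $p$ are of the first kind, and by the claim none is turned. If $\tau$ admits $p$, all of them are turned. In either case $\sigma'$ admits $p$. This has probability at least $2q-q^2$. ■

## 6. When a rule is easy

Call a rule *obstructed* if one of its free descendants has both a claw and an odd wire. We first show that this property can be tested.

**Lemma 7.** *There is an algorithm that decides whether a given rule is obstructed.*

**Proof.** The descendants can be listed. A local rule of positive rank is free exactly when all its labels have positive arity and, for any two labels (possibly equal), some two node-disjoint arcs with those labels are joined by an induced path. Once a rule is known to be free, the path $T$ can be found by search. So it suffices to decide the existence of such paths, of claws and of odd wires.

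Each of these configurations has a tree as its line graph. Contract each tail to one vertex of the tree, and give each vertex the nodes of its arcs. For every node, consider the subforest of vertices that contain it, and use a separate copy of the node for each component.

Dependent arcs keep their common nodes, so they remain dependent. No dependency is created, because clauses contain only equalities. Distinct arcs remain distinct, and tails remain tails. So if a configuration exists, there is one whose incidence structure has treewidth below a computable bound.

The required properties are expressible in monadic second-order logic on the incidence structure. Satisfiability of such a sentence on finite structures of given treewidth is decidable [10]. ■

**Theorem 5.** *Let $\rho$ be a rule that is linear or has no key; in particular, $\rho$ may be any rule of rank at most two. If $\rho$ is obstructed, then $Q(\rho)$ is APX-hard, even with unit weights. Otherwise $Q(\rho)$ is solvable in polynomial time. One can decide which case holds.*

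**Proof.** The first statement follows from Theorem 1, and the last from Lemma 7. We prove the second by induction on the rank $k$. For $k=0$ there are boundedly many arcs. For $k\ge1$, the rule $\rho^-$ satisfies the same assumptions. So we can solve every instance whose arcs can all be met by $2k+4$ nodes.

We first remove the clauses with empty domain. If a label has such a key, an independent set contains at most one arc with that label. Enumerate the independent choices for these labels. For each choice, delete the other arcs with these labels and all arcs dependent on a chosen arc. Then enumerate the sets of remaining labels that have no clause with empty domain among them. This leaves polynomially many instances of local subrules.

Solve each connected component $A$ of such an instance separately. A single arc is trivial, and a component with a common node is covered by induction. Otherwise, by Lemma 2, the subrule $\rho_0$ on the labels of $A$ is free. So it has no claw or it has no odd wire.

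If $\rho_0$ has no claw, apply Theorem 2. If it has no odd wire and is linear, apply Theorem 3. In the remaining case it has no keys. By Lemma 4, none of its free descendants has an odd wire, and Theorem 4 applies.

In the last two cases, a linear program gives $\alpha$ for $A$ and for all its subsets. Examine the arcs in turn, and delete an arc whenever this leaves $\alpha$ unchanged. What remains is an optimal independent set. ■

The linear programs reach beyond perfect graphs. Take two labels of arity two, and let arcs with different labels be dependent when they share a node. Add five labels of loops that form a pentagon at each node, each loop being dependent on all binary arcs at its node. The line graphs contain odd holes. On a wire, however, no two loops are consecutive, and an inner loop lies between two arcs with the same label. Hence every wire is even, and Theorem 3 applies.

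We close with the consequence for databases. A *conjunctive query* is an existentially quantified conjunction of atoms $R(x_1,\dots,x_r)$, where the $x_i$ are variables and may repeat. Fix a finite disjunction, or *union*, of such queries. Its *resilience problem* is to make it false in a given weighted database by deleting tuples of minimum total weight.

**Corollary 1.** *For every union of conjunctive queries with at most two atoms each, the resilience problem is polynomially solvable or NP-hard, and one can decide which. Hardness holds already for unit weights.*

**Proof.** Regard a tuple as an arc on its distinct entries, labelled by its relation and its pattern of equal entries. Whether a tuple satisfies the query by itself depends only on this label. Such tuples must be deleted, so we discard their labels.

For a query with two atoms and two labels matching those atoms, the shared variables impose equalities between positions. These either cannot be satisfied or form a clause. The clause is not a key, since otherwise a single tuple would satisfy both atoms. The sets of tuples that may be kept are exactly the independent sets of the resulting rule, and Theorem 5 applies. ■

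Theorems 1 and 2 hold for all free rules. What we have not obtained is an algorithm for free nonlinear rules that have a key and a claw but no odd wire, when they are not obstructed. Such rules have rank at least three. An algorithm for them would extend Theorem 5 to every rule given by equalities.
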